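# Byzantine-Resilient Resource Allocation by Barter: The Optimal Guarantee Against Arbitrarily Many Attackers

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper determines what honest agents can secure in convex resource allocation when the number of Byzantine agents is unrestricted. We assume that neighbors can hand resources to each other, that resources cannot be forged, and that each agent can operate on less than its equal share. The answer is the *equal-budget value*: the honest cost when every agent spends its own share at the least favorable common price vector. A decentralized barter algorithm guarantees this value up to $O(K^{-1/3})$ in $K$ iterations whenever the honest agents are connected. It uses no payments and never exceeds the capacity of the whole network. For every list of honest costs, no algorithm, even a centralized one, guarantees less as the number of attackers grows. For proportional fairness with homogeneous utilities, the value equals the oracle cost of the honest agents. For any family of costs on which the two values can differ, $b$ attackers force an excess total cost of $\Omega(b)$ in large networks. Finally, if half of the agents may be Byzantine, replacing barter by one final rationing step requires messages exponentially long in the number of resources.

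**Index Terms**—Resource allocation, decentralized network, Byzantine-resilience, barter, proportional fairness.

## I. INTRODUCTION

An attacker in a resource allocation network can mislead the computation, and it can also walk away with resources. Wang, Liu and Ling [1] gave the honest agents an oracle goal: attain the cost they would have if they could pool their own shares and exclude everyone else. Their algorithm, BREDA, addresses misleading messages. For excessive requests, they suggest without analysis that the resource provider collect all requests at the end and curtail the largest.

We treat the two threats together. When nothing is known about the number of attackers, what cost can the honest agents guarantee, and when is it the oracle cost?

### A. Related Works

*Byzantine-Resilience:* Resilient allocation with a coordinator is studied in [2]. The decentralized algorithms of [1] and [3] filter primal and dual messages, respectively. They restrict the number of Byzantine neighbors and converge to a neighborhood of the solution. The online algorithms of [4] have linear bounds on regret and constraint violation. For gossip with messages alone, [5] proves a breakdown threshold in terms of algebraic connectivity. Exact consensus optimization has been obtained from redundancy among the costs [6] and from statistical identification of the attackers [7]. We use neither. Our additional assumption is that the resources themselves can move along the edges.

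*Markets and Exchange:* No coalition can improve on a competitive equilibrium using only its own endowment [8]. Equilibria from equal shares are a classical notion of fairness [9]. For homogeneous utilities they maximize the sum of log-utilities [10], the objective known in networking as proportional fairness [11]. It is thus essentially classical that a trusted center with full reports can protect every coalition under this objective. Bilateral exchange is studied in [12]–[14], with traders who pursue fixed preferences or follow a prescribed rule. Byzantine agents do neither.

Several of our tools have earlier sources. Our agents hold reserves on a curved surface, as constant-function market makers do [15], and they limit defaults by trading in small steps, as in [16]. Our first lower bound uses cloned agents, in the spirit of Sybil attacks [17] and of the link between large mechanisms and budget sets [18]. The second uses a marginal-contribution argument related to the no-surplus condition [19]. The need for interaction in combinatorial auctions was established in [20].

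### B. Our Contributions

**C1)** With transferable resources and convex costs satisfying a strict feasibility condition, we give a decentralized algorithm that asymptotically secures the equal-budget value for every connected set of honest agents. The number and locations of the attackers are arbitrary (Theorem 1).

**C2)** We prove that, for each list of honest costs, this value is the best possible guarantee as the number of attackers grows (Theorem 2).

**C3)** We prove a dichotomy for families of such costs. Either our algorithm asymptotically attains the oracle cost against any number of attackers, or every algorithm on a large network loses a constant per attacker, starting with the first (Theorem 3). Proportional fairness with homogeneous utilities is of the first kind.

**C4)** We show that a single rationing step with short messages cannot replace transfers when half of the agents may be Byzantine (Theorem 4).

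### C. Paper Organization and Notations

Section II states the problem. Section III introduces the equal-budget value, and Section IV presents the algorithm. Section V states the results, whose proofs are in the appendices. Section VI concludes.

We write $\|\cdot\|$ for the Euclidean norm, $\mathbf 1$ for the all-one vector and $[\cdot]_+$ for the positive part. Inequalities between vectors hold coordinate-wise. We set
$$\mathcal P=\{p\in\mathbb R^D:p>0,\ \langle p,\mathbf 1\rangle=1\},\qquad \mathbb S=\{\lambda\in\mathbb R_+^D:\|\lambda\|=1\}.$$

## II. PROBLEM FORMULATION

There are $N$ agents on an undirected graph, and $\mathcal N_i$ is the set of neighbors of agent $i$. They divide $D$ resources. We choose units so that the total supply is $N\mathbf 1$, and call $\mathbf 1$ an agent's *share*.

Agent $i$ has a convex, lower semicontinuous cost $f_i:\mathbb R_+^D\to(-\infty,+\infty]$. Local constraints are encoded by the value $+\infty$. The bundles $\theta_i\in\mathbb R_+^D$ of all agents must satisfy
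$$\sum_{i=1}^N\theta_i\le N\mathbf 1.\tag{1}$$

An unknown set $\mathcal B$ of agents is Byzantine. These agents know everything, collude and act arbitrarily. The other agents form the honest set $\mathcal H$. For a set $S$ of agents, or a list of costs indexed by $S$, define
$$\mathrm{OPT}_S=\min\Big\{\sum_{i\in S}f_i(\theta_i):\ \sum_{i\in S}\theta_i\le |S|\mathbf 1\Big\}.\tag{2}$$
The oracle problem of [1] is (2) with $S=\mathcal H$, up to division by $|\mathcal H|$. We compare the honest total cost with $\mathrm{OPT}_{\mathcal H}$ while enforcing (1).

*Example 1 (Charging over several hours):* Let resource $d$ be the energy available in hour $d$. There are $D$ honest vehicles, and vehicle $i$ is plugged in only during hour $i$, so that $f_i(\theta)=-\log[\theta]_i$. Equal splitting gives each vehicle one useful unit. The oracle gives it $D$ units.

*Remark 1:* We let honest agents use resources that Byzantine agents have surrendered, so we do not impose $\sum_{i\in\mathcal H}\theta_i\le|\mathcal H|\mathbf 1$. Imposing it for every possible $\mathcal H$ would force $\theta_i\le\mathbf 1$ in every execution, because agent $i$ might be the only honest agent.

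## III. RESOURCE ALLOCATION WITH EQUAL BUDGETS

*The Equal-Budget Value:* At a price vector $p\in\mathcal P$, a share is worth $1$. Define
$$V_i(p,w)=\min\{f_i(\theta):\theta\ge0,\ \langle p,\theta\rangle\le w\},\qquad v_S(w)=\sup_{p\in\mathcal P}\sum_{i\in S}V_i(p,w).\tag{3}$$
We call $v_S:=v_S(1)$ the *equal-budget value* of $S$. It allows agents to exchange one resource for another, but not to subsidize each other. When $D=1$, it is the cost of equal splitting.

Because (3) takes the worst price, the honest agents need not find a correct price in order to secure $v_{\mathcal H}$. It suffices that they face nearly the same price and actually receive what they buy.

*Allocation by the Provider:* An *allocation rule* is a possibly randomized map from the costs at the $N$ positions to bundles satisfying (1). Every algorithm induces such a rule when all agents execute it, whether or not it uses a provider, identities or transfers. An attacker that executes the algorithm with a false cost is said to *misreport*. Lower bounds for allocation rules under misreporting therefore apply to all algorithms.

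The architecture suggested in [1] is a case of *one-step rationing*. First, the agents exchange messages among themselves. Then each sends one $\ell$-bit message to the provider, which assigns bundles satisfying (1). We allow unlimited communication in the first phase and independent private randomness for all parties. Theorem 4 will show the limits of this architecture.

## IV. BYZANTINE-RESILIENT DECENTRALIZED BARTER

In our algorithm, an agent announces a price vector $\lambda\in\mathbb S$ by handing over a bundle proportional to $\mathbf 1-\lambda$. An average of different unit vectors has norm less than one. Hence, an agent that receives conflicting announcements is left with spare resources, which it keeps. Persistent disagreement would thus take more resources out of circulation than exist.

Fix the number of iterations $K\ge8$ and a common weight $\alpha>0$ with $\alpha(1+|\mathcal N_i|)\le1$ for all honest $i$. Set
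$$\eta=K^{-1/3},\qquad \gamma=K^{-2/3},\qquad w_0=1-2\eta .$$
Agent $i$ starts with $\lambda_i^0=\mathbf 1/\sqrt D$. Out of its share it forms a *reserve* $\eta(\mathbf 1-\lambda_i^0)$, a *deposit* $\eta\mathbf 1$, and $K$ *installments* of $w_0\mathbf 1/K$ each. It also has a *store*, initially empty, from which nothing is ever sent.

At iteration $k$, agent $i$ sends $\alpha\eta(\mathbf 1-\lambda_i^k)$ from its reserve over each open link. If neighbor $j$ delivers $\alpha\eta(\mathbf 1-m)$ for some $m\in\mathbb S$, agent $i$ adds this bundle to its reserve and sets $m_{ij}^k=m$. Otherwise, it closes the link permanently and replaces the bundle it sent from its deposit. On every closed link, including one just closed, it sets $m_{ij}^k=\lambda_i^k$.

The reserve is now $\eta(\mathbf 1-y_i^k)$, where
$$y_i^k=(1-\alpha|\mathcal N_i|)\lambda_i^k+\alpha\sum_{j\in\mathcal N_i}m_{ij}^k.\tag{4}$$
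The agent then computes
$$x_i^k\in\arg\min_{x\ge0}\big\{f_i(x):\ \|[y_i^k+\gamma(x-w_0\mathbf 1)]_+\|\le1\big\},\tag{5}$$
$$z_i^k=[y_i^k+\gamma(x_i^k-w_0\mathbf 1)]_+,\qquad \lambda_i^{k+1}=z_i^k/\|z_i^k\|,\tag{6}$$
with $\lambda_i^{k+1}=\lambda_i^k$ if $z_i^k=0$. Finally, it adds one installment to the reserve and moves the bundle
$$a_i^k=\eta(\lambda_i^{k+1}-y_i^k+\gamma w_0\mathbf 1)\tag{7}$$
from the reserve to the store.

---
**Algorithm 1: Byzantine-Resilient Barter (honest agent $i$)**

Initialization: Open all links. Form the reserve, the deposit and the installments.

For $k=0,\dots,K-1$:

- **Exchange stage.** Send $\alpha\eta(\mathbf 1-\lambda_i^k)$ over each open link. Close the links on which no valid bundle arrives, and cover the losses from the deposit.
- **Computation stage.** Compute (4)–(6). Add an installment to the reserve and store (7).

Output: $\theta_i=\frac1K\sum_{k=0}^{K-1}x_i^k$, taken from the store.

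---

*Remark 2:* The exchanges are not atomic, and an attacker may keep a bundle without returning anything. The agents need not know $N$, $|\mathcal B|$, or the graph beyond a bound on the degrees.

## V. CONVERGENCE AND OPTIMALITY ANALYSIS

**Assumption 1:** For some $\rho\in(0,1]$, each cost $f_i$ under consideration is finite at a bundle $\theta_i^\circ\le(1-\rho)\mathbf 1$.

**Assumption 2:** Each agent initially holds its share. Iterations are synchronous, and a bundle sent over an edge is received and measured in the same iteration. Nobody can create resources or take those that an honest agent has not sent. Byzantine agents may pool their holdings and may act after receiving the honest agents' bundles.

Assumption 2 is used only for Algorithm 1. Define
$$A_S=\sum_{i\in S}f_i(\theta_i^\circ),\qquad M_S=(A_S-v_S)/\rho .$$
Lemma 1 in Appendix A shows that $\mathrm{OPT}_S\le v_S\le A_S$.

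**Theorem 1:** Let Assumptions 1 and 2 hold and let $K\ge(2/\rho)^3$. Under any attack by any number of Byzantine agents, Algorithm 1 can be carried out, and each honest agent ends up holding its output. In particular, (1) holds. Moreover, for every set $S\subseteq\mathcal H$ that induces a connected subgraph of diameter at most $\tau$, where $\tau\ge1$,
$$\sum_{i\in S}f_i(\theta_i)\le v_S+\varepsilon_KM_S,\qquad \varepsilon_K=8\sqrt{\frac{\tau ND^3}{\alpha}}\;K^{-1/3}.\tag{8}$$

When the honest agents are connected, we may take $S=\mathcal H$. The next theorem shows that the limit in (8) is the right one for each list of costs.

**Theorem 2:** Fix $h$ honest costs satisfying Assumption 1, and let $N=h+b$ with $b\ge1$. For every allocation rule, there are positions for the honest agents and misreports for $b$ Byzantine agents such that
$$\mathbb E\sum_{i\in\mathcal H}f_i(\theta_i)\ \ge\ v_{\mathcal H}\Big(1+\frac hb\Big)\ \ge\ v_{\mathcal H}-\frac hb\,M_{\mathcal H}.\tag{9}$$
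The rule may be designed for this particular list, and each misreport is a copy of an honest cost.

On complete graphs the honest agents are always connected. There, Theorems 1 and 2 show that the optimal worst-case honest cost tends to exactly $v_{\mathcal H}$ as $b\to\infty$. Algorithm 1 secures the same value on every graph whose honest part is connected.

We now ask when nothing is lost relative to the oracle. Call a family $\mathcal F$ of costs *exact* if $v_S=\mathrm{OPT}_S$ for every finite list from $\mathcal F$, with repetitions allowed.

**Theorem 3:** Let each cost in $\mathcal F$ satisfy Assumption 1.

(a) If $\mathcal F$ is exact, Assumption 2 holds, and the honest agents are connected and have costs in $\mathcal F$, then Algorithm 1 with $K\ge(2/\rho)^3$ has honest cost at most $\mathrm{OPT}_{\mathcal H}+\varepsilon_KM_{\mathcal H}$ against any number of attackers.

(b) If $\mathcal F$ is not exact, there are $\kappa>0$ and $N_0$, depending on $\mathcal F$, with the following property. For all $N\ge N_0$, all $1\le b<N$ and every allocation rule, some instance with $|\mathcal B|\le b$ and with all costs and misreports in $\mathcal F$ satisfies
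$$\mathbb E\sum_{i\in\mathcal H}f_i(\theta_i)\ge\mathrm{OPT}_{\mathcal H}+\kappa b .$$

Consequently, if a trusted center can always attain the oracle cost on $\mathcal F$ against *one* attacker, then decentralized barter asymptotically attains it against *any number*.

Let $\mathcal U$ be the set of continuous concave utilities $u:\mathbb R_+^D\to\mathbb R_+$ with $u(t\theta)=tu(\theta)$ for $t\ge0$ and $u(\mathbf 1)>0$. It contains linear, Leontief and Cobb–Douglas utilities, as well as the throughput of a multipath flow as a function of the link capacities assigned to it.

**Corollary 1 (Proportional fairness):** The family $\{-\log u:u\in\mathcal U\}$ is exact. For these costs, under Assumption 2, with connected honest agents and $K\ge64$,
$$\frac1{|\mathcal H|}\Big(\sum_{i\in\mathcal H}f_i(\theta_i)-\mathrm{OPT}_{\mathcal H}\Big)\le2\varepsilon_K\log(2D).$$
Conversely, let $\phi$ be convex, decreasing and differentiable on $(0,\infty)$, extended to $0$ by its limit. If $\{\phi\circ u:u\in\mathcal U\}$ is exact, then $\phi=-c\log+c'$ for constants $c,c'$.

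**Corollary 2 (A criterion):** Let each cost in $\mathcal F$ satisfy Assumption 1 and be strictly convex on a bounded domain. Then $\mathcal F$ is exact if and only if, for every finite list from $\mathcal F$, problem (2) has an optimal primal-dual pair with $\langle\lambda^*,\theta_i^*\rangle=\langle\lambda^*,\mathbf 1\rangle$ for all $i$.

Example 1 is covered by Corollary 1. In contrast, the single-resource costs $-\beta_i\log(1+\theta)$ with unequal $\beta_i$, used in the experiments of [1], do not form an exact family, since equal splitting is not optimal for them. Theorem 3(b) shows that a loss is unavoidable there.

Our last result concerns the provider step of Section III.

**Theorem 4:** Let $D$ be even, let $N=2D$, and let the graph be complete. Suppose that a one-step rationing algorithm has expected honest cost at most $\mathrm{OPT}_{\mathcal H}+|\mathcal H|/2000$ for all costs in $\{-\log u:u\in\mathcal U\}$ and all attacks with $|\mathcal B|\le N/2$. Then its message length satisfies
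$$\ell\ge\frac{e^{D/16}-1}{160000\,D}.$$

By Corollary 1, barter reaches this accuracy on the same networks in a number of iterations polynomial in $D$.

## VI. CONCLUSION AND FUTURE WORKS

With transferable resources and an unrestricted number of attackers, the equal-budget value is the best guarantee for connected honest agents, and local barter attains it in the limit. It coincides with the oracle cost for proportional fairness with homogeneous utilities.

We do not claim that the rate $K^{-1/3}$ is optimal. Nor do we claim that Algorithm 1 is optimal for an inexact family when the attackers are known to be few, since subsidies among agents can then be worthwhile. The best guarantee at each fixed Byzantine fraction and an asynchronous form of barter are left open.

## APPENDIX A: PROOF OF THEOREM 1

Write $q_i(\lambda)=\inf_{\theta\ge0}\{f_i(\theta)+\langle\lambda,\theta-\mathbf 1\rangle\}$. Assumption 1 is a Slater condition for (2), so
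$$\mathrm{OPT}_S=\max_{\lambda\ge0}\sum_{i\in S}q_i(\lambda).\tag{10}$$

**Lemma 1:** The function $v_S(\cdot)$ is finite, convex and nonincreasing on $[1-\rho,\infty)$, and $\mathrm{OPT}_S\le v_S\le A_S$. Moreover,
$$v_S(1-t)\le v_S+tM_S\quad(0\le t\le\rho),\qquad v_S(1+t)\ge v_S-tM_S\quad(t\ge0).\tag{11}$$

*Proof:* For $w\ge1-\rho$, the budget set in (3) is compact and contains $\theta_i^\circ$. Thus $V_i(p,\cdot)$ is finite, convex, nonincreasing and at most $f_i(\theta_i^\circ)$. It follows that $v_S(\cdot)$ has the first three properties and is at most $A_S$. Its secant slope on $[1-\rho,1]$ is at least $-M_S$, which gives (11) by convexity.

Let $\lambda$ attain (10), let $\epsilon>0$, and take $p\in\mathcal P$ proportional to $\lambda+\epsilon\mathbf 1$. If $\theta\ge0$ and $\langle p,\theta\rangle\le1$, then $\langle\lambda,\theta-\mathbf 1\rangle\le\epsilon D$. Hence $V_i(p,1)\ge q_i(\lambda)-\epsilon D$. Summing and letting $\epsilon\to0$ gives $v_S\ge\mathrm{OPT}_S$. ∎

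**Step 1: Check that all operations are possible.**

Suppose that $\lambda_i^k\in\mathbb S$ and that the reserve equals $\eta(\mathbf 1-\lambda_i^k)\ge0$. Since $\alpha|\mathcal N_i|<1$, the reserve covers the outgoing bundles. Each link closes at most once and then costs at most $\alpha\eta\mathbf 1$, so the deposit suffices. Links between honest agents never close.

The vector $y_i^k$ is a convex combination of points of $\mathbb S$, so $y_i^k\ge0$ and $\|y_i^k\|\le1$. The feasible set of (5) is compact. It contains $\theta_i^\circ$, because $w_0\ge1-\rho$. Hence $x_i^k$ exists and
$$f_i(x_i^k)\le f_i(\theta_i^\circ).\tag{12}$$

Since $\|z_i^k\|\le1$, we have $\lambda_i^{k+1}\in\mathbb S$ and $\lambda_i^{k+1}\ge z_i^k\ge y_i^k+\gamma(x_i^k-w_0\mathbf 1)$. Using $\eta\gamma=1/K$, we obtain
$$a_i^k\ge x_i^k/K\ge0 .$$
After the installment is added and $a_i^k$ is removed, the reserve equals $\eta(\mathbf 1-\lambda_i^{k+1})\ge0$. This completes the induction. The final store contains $\sum_ka_i^k\ge\theta_i$.

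**Step 2: Bound the disagreement by the supply.**

Let $\sigma_i^k=1-\|y_i^k\|^2$. Since $\lambda_i^{k+1}\in\mathbb S$, we have $\|\lambda_i^{k+1}+\gamma w_0\mathbf 1\|\ge1$. By (7),
$$\|a_i^k\|_1\ge\|a_i^k\|\ge\eta(1-\|y_i^k\|)\ge\eta\sigma_i^k/2 .$$
By Assumption 2, the stores together contain at most $N\mathbf 1$. Therefore
$$\frac1K\sum_{k=0}^{K-1}\sum_{i\in S}\sigma_i^k\le\frac{2ND}{\eta K}=2ND\gamma.\tag{13}$$

All vectors averaged in (4) have unit norm, so $\sigma_i^k$ is their weighted variance. Every weight is at least $\alpha$. Hence $\|\lambda_i^k-y_i^k\|^2\le\sigma_i^k/\alpha$, and for each honest neighbor $j$ of $i$,
$$\|\lambda_j^k-y_i^k\|+\|y_i^k-\lambda_i^k\|\le\sqrt{2\sigma_i^k/\alpha}.$$

Fix $o\in S$ and set $\Delta_k=\max_{i\in S}\|y_i^k-\lambda_o^k\|$. Sum the last inequality along a shortest path from $o$ to $i$ within $S$. The Cauchy–Schwarz inequality gives $\Delta_k^2\le(2\tau/\alpha)\sum_{i\in S}\sigma_i^k$. With (13),
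$$\frac1K\sum_{k=0}^{K-1}\Delta_k\le2\sqrt{\tau ND\gamma/\alpha}.\tag{14}$$

**Step 3: Find a budget set available to every agent of $S$.**

Fix $k$ and define
$$L=\|\lambda_o^k\|_1\in[1,\sqrt D],\qquad \delta=\sqrt{\gamma D},$$
$$\pi=\lambda_o^k+(\Delta_k+\delta)\mathbf 1,\qquad W=w_0L-D\Delta_k-\gamma D/2 .$$
We claim that every $x\ge0$ with $\langle\pi,x\rangle\le W$ is feasible in (5) for every $i\in S$.

Write $y=y_i^k$. Then $\pi\ge y+\delta\mathbf 1$, so $\langle y,x\rangle+\delta\|x\|_1\le W$. In particular, $\|x\|_1\le W/\delta$. Since $\gamma W\le2\delta^2$, this implies $\gamma\|x\|^2/2\le\delta\|x\|_1$. We also have $\|x-w_0\mathbf 1\|^2\le\|x\|^2+D$ and $w_0\|y\|_1\ge w_0L-D\Delta_k$. Consequently,
$$\begin{aligned}
\|y+\gamma(x-w_0\mathbf 1)\|^2&\le1+2\gamma\Big(\langle y,x\rangle+\frac\gamma2\|x\|^2+\frac{\gamma D}2-w_0\|y\|_1\Big)\\
&\le1+2\gamma\Big(W+\frac{\gamma D}2-w_0L+D\Delta_k\Big)=1 .
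\end{aligned}$$
Taking the positive part does not increase the norm, so the claim holds.

Let $p^k=\pi/\|\pi\|_1\in\mathcal P$. Since $\|\pi\|_1=L+D\Delta_k+D\delta\ge L\ge1$,
$$1-\frac W{\|\pi\|_1}\le e_k:=2\eta+2D\Delta_k+D\delta+\frac{\gamma D}2 .$$
Thus every $x\ge0$ with $\langle p^k,x\rangle\le1-e_k$ is feasible in (5) for all $i\in S$.

**Step 4: Average over the iterations.**

If $e_k\le\rho$, Step 3 and (11) give
$$\sum_{i\in S}f_i(x_i^k)\le\sum_{i\in S}V_i(p^k,1-e_k)\le v_S+e_kM_S .$$
If $e_k>\rho$, the same final bound follows from (12), because $A_S=v_S+\rho M_S$. By (14) and $\gamma\le1$,
$$\frac1K\sum_ke_k\le2\eta+6\sqrt{\tau ND^3\gamma/\alpha}\le\varepsilon_K .$$
Convexity gives $f_i(\theta_i)\le\frac1K\sum_kf_i(x_i^k)$, and (8) follows. ∎

## APPENDIX B: PROOF OF THEOREM 2

**Step 1: Symmetrize the rule.**

Fix costs $f_1,\dots,f_h$, let $S=\{1,\dots,h\}$, and fix an allocation rule on $N$ positions. A *count vector* is a vector $n$ of $h$ positive integers with sum $N$. Given $n$, label the positions uniformly at random so that $n_j$ of them have label $j$. Let each position with label $j$ use the cost $f_j$.

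Let $\bar\theta_j(n)$ and $c_j(n)$ be the expected bundle and the expected cost at a uniformly chosen position with label $j$. The latter is well defined in $(-\infty,+\infty]$, since $f_j$ is bounded below on $[0,N]^D$. By (1) and Jensen's inequality,
$$\sum_jn_j\bar\theta_j(n)\le N\mathbf 1,\qquad c_j(n)\ge f_j(\bar\theta_j(n)).\tag{15}$$

**Step 2: Impose one budget on all labels at once.**

**Lemma 2:** Let $w\ge1$, and let $\mathcal C$ be a set of count vectors. Suppose that for each probability vector $\omega\in\mathbb R^h$, some $n\in\mathcal C$ satisfies $\omega\le wn/N$. Then
$$\max_{n\in\mathcal C}\sum_jc_j(n)\ge v_S(w).$$

*Proof:* Fix $p\in\mathcal P$ and put $g_j(n)=\langle p,\bar\theta_j(n)\rangle\ge0$. For each $\omega$, the hypothesis and (15) provide an $n\in\mathcal C$ with $\sum_j\omega_jg_j(n)\le w$. The minimax theorem for finite games therefore gives a distribution on $\mathcal C$ under which $\mathbb E_ng_j(n)\le w$ for all $j$ simultaneously. Under this distribution,
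$$\mathbb E_nc_j(n)\ge f_j\big(\mathbb E_n\bar\theta_j(n)\big)\ge V_j(p,w).$$
Hence $\max_{n\in\mathcal C}\sum_jc_j(n)\ge\sum_jV_j(p,w)$ for every $p\in\mathcal P$. ∎

**Step 3: Construct the attack.**

For a probability vector $\omega$, the integers $\lfloor b\omega_j\rfloor+1$ sum to at most $N$. Increasing them if necessary gives a count vector $n\ge b\omega$. Lemma 2 thus applies to the set of all count vectors with $w=N/b=1+h/b$. Take a maximizing $n$.

Declare one uniformly chosen position of each label honest, and let the other $b$ positions misreport according to their labels. The expected honest cost is $\sum_jc_j(n)\ge v_S(1+h/b)$. For some realization of the labels and the honest positions, the expectation over the rule's own randomness is at least as large. The second inequality of (9) is (11). ∎

## APPENDIX C: PROOFS OF THEOREM 3 AND THE COROLLARIES

Part (a) follows from Theorem 1. For part (b), fix a list $f_1,\dots,f_h$ from $\mathcal F$ with $v_S>\mathrm{OPT}_S$, and suppose that the conclusion fails.

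**Step 1: Pass to a vanishing fraction of attackers.**

For each positive integer $t$, there are $N\ge t$, $1\le b'<N$ and a rule whose excess cost is at most $b'/t^2$ whenever $|\mathcal B|\le b'$. Put $b=\lceil b'/t\rceil\le b'$. As $t\to\infty$, we have $N\to\infty$ and $b/N\to0$, and the excess cost for $|\mathcal B|\le b$ is at most $b/t$. All limits below are taken along this sequence of rules.

**Step 2: Identify the cost of each label.**

For $\mu\in(0,\infty)^h$, define
$$G(\mu)=\min\Big\{\sum_j\mu_jf_j(\theta_j):\sum_j\mu_j(\theta_j-\mathbf 1)\le0\Big\}=\max_{\lambda\ge0}\sum_j\mu_jq_j(\lambda).$$
This function is finite, convex and positively homogeneous. At an integer vector, it is the oracle cost of the list with those multiplicities. In particular, $G(\mathbf 1)=\mathrm{OPT}_S$.

The points at which $G$ is differentiable are dense and form a cone, so they are dense in the open probability simplex. At such a point $\mu$, homogeneity and convexity give
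$$\langle\nabla G(\mu),\mu\rangle=G(\mu),\qquad \sum_j\partial_jG(\mu)\le G(\mathbf 1).\tag{16}$$

Fix such a $\mu$ in the simplex, and choose count vectors $n=n^\mu$ with $n/N\to\mu$. Use the random labeling of Appendix B. By (15) and the guarantee with no attackers,
$$G(n)\le\sum_ln_lc_l(n)\le G(n)+b/t.\tag{17}$$

For large $t$ we have $b<n_j$ for all $j$. Declare $b$ uniformly chosen positions with label $j$ Byzantine, without changing any report. With $\mathbf e_j$ denoting the $j$th unit vector, the guarantee gives
$$\sum_ln_lc_l(n)-bc_j(n)\le G(n-b\mathbf e_j)+b/t .$$
Combining this with (17), we get
$$c_j(n)\ge\frac{G(n)-G(n-b\mathbf e_j)}b-\frac1t\ge\zeta_j-\frac1t,$$
where $\zeta$ is any subgradient of $G$ at $(n-b\mathbf e_j)/N$.

These points tend to $\mu$, where $G$ is differentiable, so $\zeta\to\nabla G(\mu)$. Hence $\liminf c_j(n)\ge\partial_jG(\mu)$ for every $j$. On the other hand, (16) and (17) give
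$$\sum_j\frac{n_j}Nc_j(n)\to\sum_j\mu_j\partial_jG(\mu).$$
All $\mu_j$ are positive, so $c_j(n)\to\partial_jG(\mu)$ for every $j$. By (16),
$$\lim\sum_jc_j(n^\mu)\le\mathrm{OPT}_S.\tag{18}$$

**Step 3: Derive a contradiction.**

Fix $\epsilon>0$. For each probability vector $\omega$, the points $\mu$ of the open simplex with $\omega<(1+\epsilon)\mu$ form a relatively open set. This set contains $(\omega+\epsilon\mathbf 1/h)/(1+\epsilon)$, so it contains a point of differentiability. By compactness, finitely many such points $\mu$ serve all $\omega$.

For large $t$, their count vectors $n^\mu$ satisfy the hypothesis of Lemma 2 with $w=1+2\epsilon$. Together with (18), this gives $v_S(1+2\epsilon)\le\mathrm{OPT}_S$. Letting $\epsilon\to0$ and using (11), we obtain $v_S\le\mathrm{OPT}_S$, a contradiction. ∎

**Proof of Corollary 1.** Take $\rho=1/2$ and $\theta_i^\circ=\mathbf 1/2$. Homogeneity gives $V_i(p,w)=V_i(p,1)-\log w$. Let $\theta^*$ solve (2), fix $p\in\mathcal P$, and put $w_i=\langle p,\theta_i^*\rangle>0$. Since $\sum_iw_i\le|S|$, we have $\sum_i\log w_i\le0$. Therefore
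$$\mathrm{OPT}_S\ge\sum_iV_i(p,w_i)\ge\sum_iV_i(p,1).$$
With Lemma 1, this proves exactness.

Every $u\in\mathcal U$ is superadditive and nonnegative, hence nondecreasing. Thus $u_i(\theta_i^*)\le\|\theta_i^*\|_1u_i(\mathbf 1)$. Since $\sum_i\|\theta_i^*\|_1\le D|S|$, concavity of the logarithm gives $A_S-\mathrm{OPT}_S\le|S|\log(2D)$. The stated bound now follows from (8).

For the converse, take two agents with $u_i(\theta)=t_i\min_d[\theta]_d$, where $t_1,t_2>0$. Then $V_i(p,1)=\phi(t_i)$ for every $p$. Exactness says that $z=1$ minimizes $\phi(t_1z)+\phi(t_2(2-z))$ on $(0,2)$. Hence $t_1\phi'(t_1)=t_2\phi'(t_2)$, so $t\phi'(t)$ is constant. ∎

**Proof of Corollary 2.** Suppose that the stated pairs exist, and let the rule return such a solution for the $N$ reported costs. Then $f_i(\theta_i^*)=q_i(\lambda^*)$ for all $i$. By (10), the honest cost is at most $\mathrm{OPT}_{\mathcal H}$ for every $\mathcal H$. Theorem 3(b) then implies that $\mathcal F$ is exact.

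Conversely, suppose that $v_S=\mathrm{OPT}_S$, and let $(\theta^*,\lambda^*)$ be an optimal pair. If $\lambda^*=0$, there is nothing to prove. Otherwise, let $p\in\mathcal P$ tend to $\lambda^*/\|\lambda^*\|_1$. Along a subsequence, the minimizers defining $V_i(p,1)$ converge to bundles $x_i$. These satisfy
$$\langle\lambda^*,x_i-\mathbf 1\rangle\le0,\qquad \sum_if_i(x_i)\le v_S=\sum_iq_i(\lambda^*).$$
For each $i$ we also have
$$f_i(x_i)\ge f_i(x_i)+\langle\lambda^*,x_i-\mathbf 1\rangle\ge q_i(\lambda^*),$$
so both inequalities are equalities. The second equality and strict convexity give $x_i=\theta_i^*$. The first is then the required identity. ∎

## APPENDIX D: PROOF OF THEOREM 4

**Step 1: Construct the instances.**

Write $D=2r$, $N=4r$ and $\epsilon=1/2000$. Index the resources by $(j,\pm)$ for $1\le j\le r$. For $z\in\{\pm\}^r$, let $\chi_z$ be the indicator vector of the resources $(j,z_j)$. Call the other $r$ resources *opposite* to $z$.

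By greedy selection and Hoeffding's inequality, there is a set $Z\subseteq\{\pm\}^r$ with $|Z|\ge e^{r/8}$ and pairwise Hamming distances at least $r/4$. For nonempty $T\subseteq Z$, define $u_T\in\mathcal U$ by
$$u_T(\theta)=\max\Big\{\sum_{z\in T}t_z:\ t\ge0,\ \sum_{z\in T}t_z\chi_z\le\theta\Big\}.$$

The profile $P_T$ consists of:

- $r$ *path agents* with utility $u_T$;
- $2r$ *single agents*, one for each resource, whose utility is the amount of that resource;
- $r$ agents with utility $u_0(\theta)=\min_d[\theta]_d$.

In the profile $P_0$, every agent has utility $u_0$. For $z\in Z$, let $H_z$ consist of the path agents and the single agents of the resources opposite to $z$. Then $|H_z|=2r=N/2$.

**Step 2: Combine two executions.**

Give the provider the final messages of $H_z$ from a run on $P_T$, and those of the other agents from an independent run on $P_0$. This distribution of messages arises when $H_z$ is honest in $P_T$. It also arises when the complement of $H_z$ is honest in $P_0$. In each case, the attackers follow the algorithm during the first phase and then substitute messages from a simulated run.

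Let $\bar\theta$ be the expected allocation. By convexity, it satisfies the assumed guarantee in both scenarios. In the second scenario, equal splitting has cost zero, so the honest utilities have geometric mean at least $e^{-\epsilon}\ge1-\epsilon$. The complement of $H_z$ therefore receives at least $2r(1-\epsilon)$ of each resource. Hence $H_z$ receives at most $2r(1+\epsilon)$ of each.

**Step 3: Read membership in $T$ from the allocation.**

Let $2r^2\varphi$ be the total amount of opposite resources given to the path agents. Then $\varphi\in[0,2]$. Write $\bar\varphi=\mathbb E\varphi$. Under $\bar\theta$, let $U$ and $U'$ be the mean utilities of the path agents and of the single agents in $H_z$, respectively. The average cost of $H_z$ is at least $-\frac12\log(UU')$, and
$$U'\le2r(1+\epsilon-\bar\varphi).$$

Suppose that $z\in T$. The oracle can give utility $2$ to each path agent and $2r$ to each single agent, so $UU'\ge4re^{-2\epsilon}$. A unit of path utility uses $r$ units of resources, so $U\le2(1+\epsilon+\bar\varphi)$. It follows that
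$$\bar\varphi^2\le(1+\epsilon)^2-e^{-2\epsilon}\le5\epsilon,\qquad\text{that is,}\qquad\bar\varphi\le0.05 .$$

Suppose that $z\notin T$. The oracle can still give utility $1$ to each path agent and $r$ to each single agent, so $UU'\ge re^{-2\epsilon}$. A unit of path utility now uses at least $r/4$ units of opposite resources, so $U\le8\bar\varphi$. It follows that
$$\bar\varphi\ge\frac{e^{-2\epsilon}}{16(1+\epsilon)}\ge0.06 .$$

**Step 4: Count the information.**

Let $T$ contain a fixed $z_0\in Z$, and let it contain each other element independently with probability $1/2$. Let $Y$ be the $N\ell$ bits sent to the provider in a run on $P_T$.

For $z\ne z_0$, the variable $\varphi$ of Step 3 is generated from $Y$ using randomness independent of $T$ and $Y$. It lies in $[0,2]$, and its conditional means given $z\in T$ and given $z\notin T$ differ by at least $0.01$. The two conditional laws of $Y$ are therefore at total variation distance at least $1/200$.

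By Pinsker's inequality, the mutual information between $Y$ and the indicator of $z\in T$ is at least $2(1/400)^2=1/80000$ nats. These indicators are independent, so their mutual informations with $Y$ sum to at most the entropy of $Y$. Hence $N\ell\ge(|Z|-1)/80000$. Substituting $N=2D$ and $|Z|\ge e^{D/16}$ proves the theorem. ∎

## REFERENCES

[1] R. Wang, Y. Liu, and Q. Ling, "Byzantine-resilient resource allocation over decentralized networks," *IEEE Trans. Signal Process.*, vol. 70, 2022.

[2] B. Turan, C. A. Uribe, H.-T. Wai, and M. Alizadeh, "Resilient primal-dual optimization algorithms for distributed resource allocation," *IEEE Trans. Control Netw. Syst.*, vol. 8, no. 1, 2021.

[3] R. Wang, Q. Ling, and Z. Tian, "Dual-domain defenses for Byzantine-resilient decentralized resource allocation," arXiv:2310.05698.

[4] R. Wang, Q. Ling, H.-T. Wai, and Z. Tian, "Byzantine-resilient decentralized online resource allocation," arXiv:2508.08658.

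[5] R. Gaucher, A. Dieuleveut, and H. Hendrikx, "Unified breakdown analysis for Byzantine robust gossip," in *Proc. Int. Conf. Mach. Learn.*, 2025.

[6] N. Gupta and N. H. Vaidya, "Fault-tolerance in distributed optimization: The case of redundancy," in *Proc. ACM Symp. Princ. Distrib. Comput.*, 2020.

[7] S. Zhang, C. Qian, X. Liu, and C. Zou, "Toward exact convergence in Byzantine-robust decentralized learning: A statistical identification approach," arXiv:2604.10013.

[8] G. Debreu and H. Scarf, "A limit theorem on the core of an economy," *Int. Econ. Rev.*, vol. 4, no. 3, 1963.

[9] H. R. Varian, "Equity, envy, and efficiency," *J. Econ. Theory*, vol. 9, no. 1, 1974.

[10] E. Eisenberg, "Aggregation of utility functions," *Manage. Sci.*, vol. 7, no. 4, 1961.

[11] F. P. Kelly, A. K. Maulloo, and D. K. H. Tan, "Rate control for communication networks: Shadow prices, proportional fairness and stability," *J. Oper. Res. Soc.*, vol. 49, no. 3, 1998.

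[12] A. M. Feldman, "Bilateral trading processes, pairwise optimality, and Pareto optimality," *Rev. Econ. Stud.*, vol. 40, no. 4, 1973.

[13] D. Gale, "Bargaining and competition, Part I: Characterization," *Econometrica*, vol. 54, no. 4, 1986.

[14] F. Wu and L. Zhang, "Proportional response dynamics leads to market equilibrium," in *Proc. ACM Symp. Theory Comput.*, 2007.

[15] G. Angeris and T. Chitra, "Improved price oracles: Constant function market makers," in *Proc. ACM Conf. Adv. Financial Technol.*, 2020.

[16] T. Sandholm, "Unenforced e-commerce transactions," *IEEE Internet Comput.*, vol. 1, no. 6, 1997.

[17] J. R. Douceur, "The Sybil attack," in *Proc. Int. Workshop Peer-to-Peer Syst.*, 2002.

[18] P. J. Hammond, "Straightforward individual incentive compatibility in large economies," *Rev. Econ. Stud.*, vol. 46, no. 2, 1979.

[19] J. M. Ostroy, "The no-surplus condition as a characterization of perfectly competitive equilibrium," *J. Econ. Theory*, vol. 22, no. 2, 1980.

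[20] S. Dobzinski, N. Nisan, and S. Oren, "Economic efficiency requires interaction," in *Proc. ACM Symp. Theory Comput.*, 2014.
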